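# Factor Analysis for High-Dimensional Time Series with Recurrent Change Points: When Does the Stronger Regime Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider latent factor models whose loadings alternate between a stronger and a weaker regime at unknown dates, and whose white noise may have strong cross-sectional dependence. The stronger regime is known to speed up estimation of the weaker loading space when an observed threshold variable drives the switching, while this helping effect is absent with a single change point. We ask how many undated change points bring it back. For models with at least two factors we determine the minimax rate, up to constants, as a function of the spacing between change points. The rate need not be monotone in the spacing. In terms of the usual strength exponents $\delta_1<\delta_2$, undated change points can help if and only if $\delta_2>3\delta_1$, and they can hurt if and only if $\delta_2<5\delta_1$. The optimal estimator comes from a matrix pencil and does not estimate the change-point locations.

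## 1 Introduction

Panels of many time series are common in economics, finance and the environmental sciences, and factor models are a standard way to reduce their dimension. In the model of Bai and Ng (2002), factors are distinguished from noise by their cross-sectional reach, so the noise must be weakly correlated across series. Lam et al. (2011) use serial dependence instead: the noise is white, and its cross-sectional correlation is unrestricted. With $p$ series, $n$ observations and a loading matrix whose squared singular values are of order $p^{1-\delta}$, their estimator of the loading space has error $O_p(p^{\delta}n^{-1/2})$.

Changes in the loadings have been studied in both frameworks. For strong factors and weakly correlated noise, Barigozzi et al. (2018), Ma and Su (2018) and Duan et al. (2025) estimated multiple change points, and Barigozzi and Massacci (2022) treated Markov switching. For white noise, Liu and Chen (2016, 2020) studied Markov and threshold switching, Liu and Zhang (2019) studied a single change point, and Jia et al. (2026) approached the single change point through canonical correlations.

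Liu and Zhang (2019) drew attention to a contrast between these results. Suppose the two regimes have exponents $\delta_1<\delta_2$. In the threshold model the weaker loading space can be estimated at the rate $p^{(\delta_1+\delta_2)/2}n^{-1/2}$, which Liu and Chen (2020) call the helping effect. With one change point the rate is $p^{\delta_2}n^{-1/2}$, as if the stronger regime were absent. The threshold model has of order $n$ switches, and an observed variable marks them. It is therefore natural to ask whether a change-point model regains the helping effect when its change points recur, but remain undated. To our knowledge this question has not been studied.

We answer it for change points whose spacing is of order $\Delta$. With $\theta_i=p^{-\delta_i}$ and at least two factors, the minimax error for the weaker loading space is of order $\min(1,\mathcal I^{-1/2})$, where
$$
\mathcal I=n\theta_2^2\min(1,\Delta\theta_1^2)+\frac n\Delta\,\theta_1^3\theta_2. \tag{1}
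$$
With known dates, $\mathcal I$ is replaced by $n\theta_2^2+(n/\Delta)\theta_1\theta_2$, so additional change points never hurt. With unknown dates, the two terms of (1) move in opposite directions as $\Delta$ decreases. If $\delta_2\le3\delta_1$, no number of change points helps. If $3\delta_1<\delta_2<5\delta_1$, adding change points first makes the problem polynomially harder than with one change point, and then polynomially easier.

The closest work on unobserved switching at a low signal-to-noise ratio concerns hidden Markov models; see Zhang and Weinberger (2022), Abraham et al. (2023) and Karagulyan and Ndaoud (2024). In particular, the factor $\min(1,\Delta\theta_1^2)$ has a counterpart in the rates of Zhang and Weinberger (2022). In those models the observations are independent given the states. The second term of (1) comes from dependence across a change point, and has no counterpart there.

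Section 2 introduces the model and the estimator. Section 3 gives the lower bound and determines when change points help or hurt. Section 4 concludes. Conditions and proofs are collected in the Appendix.

## 2 Recurrent Change-Point Factor Model and Its Estimation

### 2.1 Recurrent Change-Point Factor Model

We observe the $p$-dimensional series
$$
y_t=A_{z_t}x_t+\varepsilon_t,\qquad t=1,\dots,n, \tag{2}
$$
where $z_t\in\{1,2\}$ is a deterministic regime sequence, $A_1$ and $A_2$ are $p\times k$ loading matrices, and $(\varepsilon_t)$ is white noise with covariance $\Sigma$. As in Liu and Chen (2020), one stationary factor process $(x_t)$ runs through both regimes. We write $\Gamma_h=\mathrm E(x_tx_{t-h}')$. The squared singular values of $A_i$ are of order $p\theta_i=p^{1-\delta_i}$, where $0\le\delta_1<\delta_2\le1$.

A change point is a time $r$ with $z_r\ne z_{r+1}$, and a spell is a maximal run of one regime. Spells have length between $\Delta$ and $4\Delta$, except that the first and last may be shorter. The number of change points is then of order $s=n/\Delta$.

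Let $\mathcal M(A)$ be the column space of $A$, and let the columns of $Q_i$ be an orthonormal basis of $\mathcal M(A_i)$. For $p\times k$ matrices $Q$ and $\tilde Q$ with orthonormal columns we use the customary metric
$$
\mathcal D\{\mathcal M(Q),\mathcal M(\tilde Q)\}=\{1-\operatorname{tr}(QQ'\tilde Q\tilde Q')/k\}^{1/2}.
$$
The minimax risk in regime $i$ is
$$
\mathcal R_i=\inf_{\hat{\mathcal M}}\ \sup\ \mathrm E\,\mathcal D\{\hat{\mathcal M},\mathcal M(A_i)\}.
$$
The infimum is over $k$-dimensional estimators. The supremum is over all models, including the sequence $z$, that satisfy Conditions 1–6 in Appendix A.1.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_j(\cdot)$ for the $j$-th largest singular value. Positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $n,p,\Delta,\delta_1$ or $\delta_2$.

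### 2.2 Estimating the Loading Space with Known Change Points

We begin with a benchmark. Its upper bound uses the within-regime and cross-regime autocovariances of Liu and Chen (2020).

**Proposition 1.** *Assume Conditions 1–5 in Appendix A.1. Let $z$ be any known sequence with $s_z$ change points, such that $z_{t-1}=z_t=2$ for at least $n/K$ values of $t$. Then the minimax risk for $\mathcal M(A_2)$ is of order*
$$
\min\{1,(n\theta_2^2+s_z\theta_1\theta_2)^{-1/2}\}.
$$

Each pair of neighbouring observations in the weaker regime contributes information $\theta_2^2$, and each pair that straddles a change point contributes the larger amount $\theta_1\theta_2$. Taking $s_z=1$ shows that the rate of Liu and Zhang (2019) cannot be improved. Taking $s_z\asymp n$ gives the rate of the helping effect.

### 2.3 Estimating the Loading Space with Unknown Change Points

Plugging in estimated dates is problematic, because misplaced observations from the stronger regime can swamp the signal of the weaker one. We shall instead cancel the stronger regime algebraically. Let
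$$
q_t=\|y_t\|^2,\qquad Y_t=y_t\,(y_{t-1}',y_{t-2}')\in\mathbb R^{p\times2p}.
$$
Then $\mathrm Eq_t=\mu_{z_t}$, where $\mu_i=\operatorname{tr}(A_i\Gamma_0A_i')+\operatorname{tr}\Sigma$. For any weights $\omega(t)$,
$$
F(\mu)=\sum_t\omega(t)(\mu-\mathrm Eq_t)\,\mathrm EY_t=(\mu-\mu_1)A_1U_1'+(\mu-\mu_2)A_2U_2', \tag{3}
$$
where $U_i'=\sum_{t:z_t=i}\omega(t)\,(\Gamma_1A_{z_{t-1}}',\ \Gamma_2A_{z_{t-2}}')$. At $\mu=\mu_1$ this matrix has rank at most $k$, and its columns lie in $\mathcal M(A_2)$. Separating components by a pencil of moment matrices, built from independent views of the data, is a classical idea; see Leurgans et al. (1993) and Anandkumar et al. (2012).

We need an estimate of (3) that is unbiased wherever the change points lie. For a constant $\kappa$, put
$$
w=\lfloor\min(\Delta/16,\ \kappa\theta_1^{-2})\rfloor,\qquad L=\lfloor\Delta/(16w)\rfloor,\qquad M=\lfloor(n-2)/w\rfloor.
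$$
For $j=1,\dots,M$, let $\bar q_j$ and $\bar Y_j$ be the averages of $q_t$ and $Y_t$ over the cell $J_j=\{(j-1)w+3,\dots,jw+2\}$.

Five consecutive cells, together with the two preceding times, contain at most one change point. So for $t\in J_j$, the regime is constant on the part of this stretch up to $t$ or on the part from $t$ onwards. In either case
$$
(\mathrm EY_t-\mathrm E\bar Y_{j-2})(\mathrm Eq_t-\mathrm E\bar q_{j+2})=0. \tag{4}
$$
This expresses $\mathrm Eq_t\,\mathrm EY_t$ through products of means from different cells, and leads us to define
$$
F_j(\mu)=\bar Y_j(\mu-\bar q_{j+2})-\bar Y_{j-2}(\bar q_j-\bar q_{j+2}),\qquad 3\le j\le M-2.
$$

Cells near a change from regime 1 to regime 2 deserve more weight. Set $\chi_j=1$ if the cells $j\pm(8L-4)$ exist and
$$
\sum_{i=1}^l\mathbf 1\{\bar q_{j-8i+4}>\bar q_{j+8i-4}\}\ge\frac{3l}4\qquad\text{for every }l=1,\dots,L,
$$
and set $\chi_j=0$ otherwise. With $\omega_j=\chi_j+L^{-1/2}$ and $\bar q=n^{-1}\sum_tq_t$, define
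$$
\hat F(\mu)=w\sum_{j=3}^{M-2}\omega_jF_j(\mu),\qquad
\hat\mu=\operatorname*{argmin}_{\bar q\le\mu\le10\bar q}\sigma_{k+1}\{\hat F(\mu)\}.
$$
Let $\hat Q$ consist of the $k$ leading left singular vectors of $\hat F(\hat\mu)$.

**Theorem 1.** *Assume Conditions 1–6 in Appendix A.1. If $\kappa$ is a sufficiently large constant, then*
$$
\mathrm E\,\mathcal D\{\mathcal M(\hat Q),\mathcal M(A_2)\}\le C\,\mathcal I^{-1/2}.
$$

The theorem needs only four moments and places no structure on $\Sigma$. The estimator requires a one-dimensional search. It uses $k$, $\Delta$ and $\delta_1$, but not $\delta_2$, the noise covariance or the factor dynamics.

## 3 Determining the Existence of the Helping Effect

### 3.1 A Matching Lower Bound

**Theorem 2.** *Consider the models satisfying Conditions 1–6 in Appendix A.1.*

*(i) If $k\ge2$, then $\mathcal R_2\ge c\min(1,\mathcal I^{-1/2})$. Consequently $\mathcal R_2\asymp\min(1,\mathcal I^{-1/2})$.*

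*(ii) If $k\ge2$ and $\Delta\theta_1^2<1$, then $\mathcal R_1\ge c\,(\theta_2/\theta_1)\min(1,\mathcal I^{-1/2})$.*

*(iii) If $k=1$, the lower bound in (i) holds with $\mathcal I+n\theta_2^2\Delta^{-2}$ in place of $\mathcal I$.*

Parts (i) and (ii) hold even if the data are Gaussian and the least favourable factor and noise distributions are disclosed. The extra term in (iii) does not affect the rate when $\Delta\ge p^{2\delta_1/3}$ or $\delta_2\ge3\delta_1$.

The two terms of (1) have a simple interpretation. About $\theta_1^{-2}$ observations are needed to tell the regimes apart. A straddling pair is therefore hidden among that many ordinary pairs, and its information falls from $\theta_1\theta_2$ to $\theta_1^3\theta_2$. Pairs inside a weak spell lose nothing until the spell itself is shorter than $\theta_1^{-2}$.

Condition 1 assumes finitely dependent factors. The next result covers, for example, Gaussian autoregressive factors.

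**Proposition 2.** *Replace $m$-dependence in Condition 1 by absolute regularity with coefficients at most $Ke^{-h/K}$, and replace the fourth moments in Conditions 1 and 3 by eighth moments. Then Theorems 1 and 2 remain true whenever $\min(\Delta,p^{2\delta_1})\ge C\log n$ for a sufficiently large $C$.*

### 3.2 A Comparison with Existing Results

We say that change points *help* if $\mathcal R_2$ is of smaller order than the single change-point rate $p^{\delta_2}n^{-1/2}$, and that they *hurt* if it is of larger order.

**Corollary 1.** *Assume Conditions 1–6 in Appendix A.1 with $k\ge2$. Fix $\delta_1<\delta_2$ and $\tau\ge0$, and let $p\to\infty$ with $\Delta\asymp p^\tau$ and $n\ge p^{2\delta_1+2\delta_2}$. Then $\mathcal R_2\asymp p^{e(\tau)}n^{-1/2}$, where*
$$
e(\tau)=\tfrac12\min\{3\delta_1+\delta_2+\tau,\ \ 2\delta_2+(2\delta_1-\tau)_+\}.
$$

*(i) Change points help if and only if $\tau<\delta_2-3\delta_1$. Such a $\tau$ exists if and only if $\delta_2>3\delta_1$.*

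*(ii) They hurt if and only if $\delta_2-3\delta_1<\tau<2\delta_1$. Such a $\tau$ exists if and only if $\delta_2<5\delta_1$. The worst spacing is then $\tau=(\delta_2-\delta_1)/2$, where $e(\tau)=(5\delta_1+3\delta_2)/4$.*

*(iii) Whenever they hurt, they also hurt the stronger regime: $\mathcal R_1\ge c\,p^{e(\tau)-\delta_2}\,p^{\delta_1}n^{-1/2}$.*

**Table 1.** Exponent of $p$ in the minimax rate for $\mathcal M(A_2)$ when $(\delta_1,\delta_2)=(0.2,0.8)$. With one change point the exponent is 0.80.

| $\tau$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | $\ge0.6$ |
|---|---|---|---|---|---|---|
| Known dates | 0.50 | 0.55 | 0.60 | 0.65 | 0.70 | 0.80 |
| Unknown dates | 0.70 | 0.75 | 0.80 | 0.85 | 0.80 | 0.80 |

At $\tau=0.3$ in Table 1, the same change points help when they are dated and hurt when they are not. At $\tau=0$ the switches are as frequent as in the threshold model, and the rate of Liu and Chen (2020) is missed by a factor of order $p^{\delta_1}$. Liu and Chen (2020) also found that the stronger regime is unaffected by the weaker one, and part (iii) shows that this can fail without a threshold variable. When $\delta_1=0$, knowledge of the dates does not improve the rate for $\mathcal M(A_2)$ at any spacing.

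For $k=1$ and $\tau>0$, Theorems 1 and 2(iii) give the same helping and hurting regions, because the extra term is $o(n\theta_2^2)$.

## 4 Conclusion

The helping effect is produced by the pairs of observations that straddle a change point. Its size depends on how many such pairs there are and on how well they can be found. We have determined the resulting minimax rate for the weaker loading space, and shown that undated change points can help, hurt, or do each at different spacings.

Our conditions are stronger than those of Liu and Zhang (2019). We use a common factor process, independent noise, two informative lags, and loading spaces that are separated in every direction. The lower bounds use strongly correlated noise, so smaller noise classes may allow faster rates. We have not determined the exact rate for the stronger regime, nor for one factor when both $\Delta<p^{2\delta_1/3}$ and $\delta_2<3\delta_1$. Adaptation to $\Delta$ and $\delta_1$ also remains open.

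## Appendix A.1. Regularity Conditions

The integers $k\ge1$ and $m\ge2$ are fixed. The constant $K$ is sufficiently large in terms of $k$, and $C_0$ is sufficiently large in terms of $k,m,K$.

**Condition 1.** The process $(x_t)$ is strictly stationary, centred and $m$-dependent, with $\mathrm E\|x_t\|^4\le K$.

**Condition 2.** $\sigma_k(\Gamma_h)\ge1/K$ for $h=0,1,2$.

**Condition 3.** The vectors $\varepsilon_t$ are independent and identically distributed, centred, and independent of $(x_t)$. Each coordinate has fourth moment at most $K$.

**Condition 4.** $p\theta_i/K\le\sigma_k^2(A_i)\le\sigma_1^2(A_i)\le Kp\theta_i$ for $i=1,2$, and $\theta_1/\theta_2\ge C_0$.

**Condition 5.** $\|Q_1'Q_2\|\le1-1/K$.

**Condition 6.** The integer $\Delta$ satisfies $C_0\le\Delta\le n/C_0$. Every spell has length at most $4\Delta$, and every spell except the first and last has length at least $\Delta$.

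## Appendix A.2. Proofs and Lemmas

Lemmas 1–3 concern the estimator. Since it is scale invariant, we divide $y_t$ by $\sqrt p$ in all proofs of upper bounds. The squared singular values of $A_i$ are then of order $\theta_i$, and
$$
\mathrm E\|y_t\|^4\le C,\qquad\|\mathrm EY_t\|_F\le C\theta_1,\qquad\mu_1-\mu_2\asymp\theta_1.
$$
The sequence $(q_t,Y_t)$ is $(m+2)$-dependent, and $w\ge m+2$ for large $\kappa$ and $C_0$. This gives two properties.

**(P1)** A sum of $N$ distinct terms $q_t$, or of $N$ distinct terms $Y_t$, has variance at most $CN$ in the Frobenius norm. The constant does not depend on $\kappa$.

**(P2)** The pairs $(\bar q_j,\bar Y_j)$ with $j$ of a given parity are independent.

If regime $i$ occupies $n_i$ times, Condition 6 gives $n_{3-i}\le4n_i+4\Delta$, so $n_i\ge n/6$. There are at most $2s$ change points. At least $s/10$ of them lie in $[\Delta,n-\Delta]$ and lead from regime 1 to regime 2.

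In (3) we take $\omega(t)=\omega_j$ for $t\in J_j$ with $3\le j\le M-2$, and $\omega(t)=0$ otherwise. Let $S=\sum_r\omega(r+2)$, where $r$ runs over the change points from regime 1 to regime 2.

**Lemma 1.** *We have $\sum_j\mathrm E\omega_j^2\le Cs$ and $P(S<s/80)\le e^{-s/160}$.*

*Proof.* Since $M/L\le32s$, the first claim reduces to $\sum_jP(\chi_j=1)\le Cs$. Consider $j$ for which the cells $j\pm(8L-4)$ exist. Let $d_j$ be the largest $l\in\{1,\dots,L\}$ such that $z$ is constant on cells $j-8l+4,\dots,j+8l-4$, and let $d_j=0$ if there is none.

By (P2), the first $d_j$ comparisons in $\chi_j$ are independent. Each compares two independent and identically distributed variables, and so succeeds with probability at most $1/2$. Hoeffding's inequality gives $P(\chi_j=1)\le e^{-d_j/8}$. If $d_j=l<L$, there is a change point within $8l+4$ cells of cell $j$. Hence
$$
\sum_jP(\chi_j=1)\le Me^{-L/8}+2s\sum_{l\ge0}(16l+9)e^{-l/8}\le Cs.
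$$

For the second claim, if $w=\lfloor\Delta/16\rfloor$ then $L=1$, so $\omega_j\ge1$ and $S\ge s/10$. Otherwise $w=\lfloor\kappa\theta_1^{-2}\rfloor$. Take a change point $r\in[\Delta,n-\Delta]$ from regime 1 to regime 2, and let cell $j$ contain $r+2$. The cells used by $\chi_j$ exist and span fewer than $\Delta$ times. Those on the left therefore lie in regime 1, and those on the right in regime 2. By (P1) and Chebyshev's inequality, each comparison fails with probability at most $C/\kappa$, with $C$ free of $\kappa$. For large $\kappa$,
$$
P(\chi_j=0)\le\sum_{l\ge1}2^l(C/\kappa)^{l/4}\le1/2.
$$
Different such $r$ use disjoint cells. At least $s/20$ of them have $j$ of the same parity, and the corresponding $\chi_j$ are independent. Hoeffding's inequality completes the proof. ∎

**Lemma 2.** *There is a random variable $\eta\ge0$ with $\mathrm E\eta\le C\sqrt s$ such that, for all $\mu$,*
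$$
\|\hat F(\mu)-F(\mu)\|\le\eta\,(1+|\mu-\mu_1|/\theta_1).
$$

*Proof.* Averaging (4) over $t\in J_j$ and using (P2), we obtain
$$
w\,\mathrm EF_j(\mu)=\sum_{t\in J_j}(\mu-\mathrm Eq_t)\,\mathrm EY_t.
$$
Thus $\hat F(\mu)-F(\mu)=Z_1+(\mu-\mu_1)Z_0$, where
$$
Z_1=w\sum_j\omega_j\{F_j(\mu_1)-\mathrm EF_j(\mu_1)\},\qquad Z_0=w\sum_j\omega_j(\bar Y_j-\mathrm E\bar Y_j).
$$
By (P1), both $\mathrm E\|\bar Y_j\|_F^2$ and $\mathrm E(\bar q_j-\mu_1)^2$ are at most $C(\theta_1^2+1/w)\le C/w$. By (P2), $\mathrm E\|F_j(\mu_1)\|_F^2\le C/w^2$.

Split each sum according to the residue $a$ of $j$ modulo 8. Within one class the $F_j$ use disjoint triples of cells with residues $a-2,a,a+2$, while the weights use only cells with residue $a+4$. Given the weights of that class, its summands are therefore independent and centred. Lemma 1 gives $\mathrm E\|Z_1\|_F^2\le Cs$ and $\mathrm E\|Z_0\|_F^2\le Csw\le Cs/\theta_1^2$. Take $\eta=\|Z_1\|_F+\theta_1\|Z_0\|_F$. ∎

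**Lemma 3.** *For all $v_1,v_2\in\mathbb R^k$,*
$$
\|U_1v_1+U_2v_2\|\ge c\,\big(\sqrt{\theta_2}\,nL^{-1/2}+\sqrt{\theta_1}\,S\big)\|v_2\|.
$$

*Proof.* Put
$$
N_i=\sum_{t:z_t=i}\omega(t),\qquad S_{ih}=\sum_{t:z_t=i\ne z_{t-h}}\omega(t),\qquad P_h=N_1-S_{1h}.
$$
If $\omega(t)>0$ and $z_t\ne z_{t-1}$, then $z_{t-2}=z_{t-1}$. Hence $P_1\ge P_2\ge0$ and $S_{22}-S_{21}=S$. Also $N_i\ge(n/6-6w)L^{-1/2}\ge nL^{-1/2}/7\ge s\sqrt\Delta/7$, while $S_{i1}\le4s$. So $S_{i1}\le N_i/4$.

For $h=1,2$, block $h$ of $U_1v_1+U_2v_2$ is $A_1\Gamma_h'u_h+A_2\Gamma_h'u_h^*$, where
$$
u_h=P_hv_1+S_{2h}v_2,\qquad u_h^*=S_{1h}v_1+(N_2-S_{2h})v_2.
$$
Conditions 2, 4 and 5 give
$$
\|U_1v_1+U_2v_2\|\ge c\{\sqrt{\theta_1}(\|u_1\|+\|u_2\|)+\sqrt{\theta_2}\|u_1^*\|\}.
$$
We eliminate $v_1$ in two ways:
$$
P_1u_2-P_2u_1=(P_1S_{22}-P_2S_{21})v_2,\qquad
P_1u_1^*-S_{11}u_1=\{P_1(N_2-S_{21})-S_{11}S_{21}\}v_2.
$$
Since $P_2\le P_1$ and $S_{11}\le P_1$, the coefficients of $v_2$ are at least $P_1S$ and $P_1N_2/2$. Dividing by $P_1>0$ yields
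$$
S\|v_2\|\le\|u_1\|+\|u_2\|,\qquad N_2\|v_2\|/2\le\|u_1^*\|+\|u_1\|.
$$
The claim follows because $\theta_2\le\theta_1$. ∎

Lemmas 4–6 concern the lower bounds. Lemma 4 is a variant of the second moment method for mixtures (Ingster and Suslina, 2003). Revealing side information, as in Lemma 5, is a standard device, which Zhang and Weinberger (2022) also used for hidden switching.

**Lemma 4.** *Let $(R,D)$ be a random pair of symmetric $d\times d$ matrices taking finitely many values. Given $(R,D)$, let $y\sim N(0,V)$ with $V=I+R$. Suppose that $0\preceq R\preceq\theta I$, where $\theta\le1/10$ and $d\theta^2\le C$. Suppose also that $D$ has bounded bandwidth, that $\mathrm E|D_{ab}|\le v$ for all $a,b$, and that $\sum_{a,b}|D_{ab}|\le Cdv$ surely. Then $T=y'Dy-\operatorname{tr}(DV)$ satisfies*
$$
\mathrm E\{\mathrm E(T\mid y)^2\}\le C(\|\mathrm ED\|_F^2+d^2\theta^2v^2).
$$

*Proof.* Take independent copies $(R_i,D_i)$, $i=1,2,3$, with covariances $V_i$, Gaussian densities $f_i$ and quadratic functions $T_i$. By Jensen's inequality, $1/\mathrm Ef_3\le\mathrm E(1/f_3)$ pointwise. Hence
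$$
\mathrm E\{\mathrm E(T\mid y)^2\}=\int\frac{\{\mathrm E(T_1f_1)\}^2}{\mathrm Ef_3}\le\mathrm E\int T_1T_2\frac{f_1f_2}{f_3}.
$$
The function $f_1f_2/f_3$ is $\rho$ times the $N(0,\Omega)$ density, where
$$
\Omega^{-1}=V_1^{-1}+V_2^{-1}-V_3^{-1},\qquad\rho^2=\frac{\det\Omega\,\det V_3}{\det V_1\,\det V_2}.
$$
Let $G=R_1+R_2-R_3$. We have $\|\Omega^{-1}-I\|\le3\theta$ and $\Omega=I+G+O(\theta^2)$ in spectral norm. The linear terms in $\log\rho$ cancel, so $|\rho-1|\le Cd\theta^2$. The last integral equals
$$
\rho\,\big[2\operatorname{tr}(D_1\Omega D_2\Omega)+\operatorname{tr}\{D_1(\Omega-V_1)\}\operatorname{tr}\{D_2(\Omega-V_2)\}\big].
$$
The nuclear and Frobenius norms of $D_i$ are at most $Cdv$. This expression is therefore $\rho H+O(d^2\theta^2v^2)$, where
$$
H=2\operatorname{tr}(D_1D_2)+4\operatorname{tr}(D_1GD_2).
$$
By bandedness, $|H|$ is bounded by a constant times a sum of $O(d)$ absolute products of an entry of $D_1$ and an entry of $D_2$. So $\mathrm E|H|\le Cdv^2$ and $\mathrm E|(\rho-1)H|\le Cd^2\theta^2v^2$.

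It remains to bound $\mathrm EH$. We have $\mathrm E\operatorname{tr}(D_1D_2)=\|\mathrm ED\|_F^2$. In each term $\operatorname{tr}(D_1R_iD_2)$, one of $D_1,D_2$ is independent of the other two matrices. Its expectation is thus at most $C\theta dv\|\mathrm ED\|_F$ in absolute value, which is within the claimed bound. ∎

We now fix a Gaussian submodel. Let $y_t\in\mathbb R^{2k}$ follow (2) for all $t\in\mathbb Z$, with $\varepsilon_t\sim N(0,I)$. The factor components are independent Gaussian processes of unit variance. Their autocorrelations lie in $[1/20,1/5]$ at lags 1 and 2, and vanish at larger lags. The spectral densities are positive, so $x_t=\sum_{h=0}^2B_h\nu_{t-h}$ with independent standard normal vectors $\nu_t$. The loadings lie within spectral distance $\sqrt{\theta_2}/100$ of
$$
A_1^0=\tfrac1{10}\sqrt{\theta_1}\,(I_k,0)',\qquad A_2^0=\tfrac1{10}\sqrt{\theta_2}\,(0,I_k)'.
$$
Repeating each coordinate $\lfloor p/(2k)\rfloor$ times and padding with zeros gives a $p$-dimensional model that satisfies Conditions 1–5. This preserves both the information in the data and the distances between loading spaces, so we may work in dimension $2k$.

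Let $z$ be random and independent of the factors and the noise. Given $z$, the stacked vector $y=(y_1',\dots,y_n')'$ is $N(0,V)$ with $V=I+R$. The $(t,u)$ block of $R$ is $A_{z_t}\Gamma_{|t-u|}A_{z_u}'$, and $\|R\|\le\theta_1/10$. For a symmetric matrix $D=D(z)$, write $T(D)=y'Dy-\operatorname{tr}(DV)$. Then
$$
\mathrm E\{T(D)\mid z\}=0,\qquad\mathrm E\{T(D)^2\mid z\}\le C\|D\|_F^2. \tag{5}
$$

**Lemma 5.** *Let $1\le\ell\le2\theta_1^{-2}$. Suppose there are independent variables $W_i$ and intervals $H_i$ of length at most $C\ell$, such that each $z_t$ is a function of $\{W_i:t\in H_i\}$. Let $I_j$ be intervals of length at most $C\ell$, of which any interval of length $\ell$ meets at most $C$. Let $D_j$ be a symmetric matrix that is determined by $(z_t)_{t\in I_j}$ and supported on the blocks $(t,u)\in I_j^2$ with $|t-u|\le2$. If $\mathrm E|(D_j)_{ab}|\le v$ for all $a,b$, and $\sum_{a,b}|(D_j)_{ab}|\le C\ell v$ surely, then*
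$$
\mathrm E\Big[\mathrm E\Big\{\sum_jT(D_j)\,\Big|\,y\Big\}^2\Big]\le C\sum_j\big(\|\mathrm ED_j\|_F^2+\ell^2\theta_1^2v^2\big).
$$

*Proof.* Fix $j$, and let $\xi$ consist of the $W_i$ whose interval $H_i$ meets $I_j$. Choose $[t_0,t_1]$ of length comparable to $\ell$, such that $[t_0+2,t_1-2]$ contains $I_j$ and all these $H_i$. Call the following variables hidden: $\xi$, the $\nu_t$ with $t_0\le t\le t_1-2$, and the $\varepsilon_t$ with $t_0\le t\le t_1$. Let $\mathcal G$ be generated by all other $W_i$, $\nu_t$ and $\varepsilon_t$.

For $t\notin[t_0,t_1]$, the vector $y_t$ is $\mathcal G$-measurable. For $t\in[t_0,t_1]$, let $\tilde y_t$ be $y_t$ minus the contribution of the $\mathcal G$-measurable $\nu_u$. This contribution is nonzero only at the first two and last two times, where $z_t$ is $\mathcal G$-measurable. Hence $y$ is determined by $\tilde y$ and $\mathcal G$, and $\tilde y_t=y_t$ on $I_j$.

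Given $\mathcal G$ and $\xi$, the vector $\tilde y$ is $N(0,I+\tilde R)$. Here $0\preceq\tilde R\preceq(\theta_1/10)I$, and $\tilde R$ agrees with $R$ on $I_j$. Moreover, $D_j$ is a function of $\xi$, which is independent of $\mathcal G$. Applying Lemma 4 conditionally on $\mathcal G$, we find that $\tilde T_j=\mathrm E\{T(D_j)\mid\tilde y,\mathcal G\}$ satisfies
$$
\mathrm E\tilde T_j^2\le C(\|\mathrm ED_j\|_F^2+\ell^2\theta_1^2v^2).
$$

The variable $\tilde T_j$ is centred. It depends only on $\tilde y$ and on those $W_i$ whose interval meets $[t_0,t_1]$. It is therefore independent of $\tilde T_{j'}$ for all but boundedly many $j'$, and $\mathrm E(\sum_j\tilde T_j)^2\le C\sum_j\mathrm E\tilde T_j^2$. Finally, $\mathrm E\{T(D_j)\mid y\}=\mathrm E(\tilde T_j\mid y)$ for each $j$, and conditional expectation is a contraction in $L^2$. ∎

By a *path* we mean a smooth family of parameters of the submodel, indexed by $\beta\in[0,\beta_0]$, that starts at $(A_1^0,A_2^0)$ and satisfies $\|\dot A_i\|\le C\sqrt{\theta_2}$. Dots denote derivatives in $\beta$. The constant $\beta_0$ is small enough to keep the path in the submodel, and the law of $z$ does not depend on $\beta$.

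**Lemma 6.** *Suppose that, along a path, $\mathcal D\{\mathcal M(A_i(\beta)),\mathcal M(A_i^0)\}\ge\alpha\beta$ and*
$$
\theta_1^2\,\mathrm E\|\dot V\|_F^2+\mathrm E[\mathrm E\{T(\dot V)\mid y\}^2]\le J.
$$
*Then every estimator of $\mathcal M(A_i)$ has risk at least $c\alpha\min(1,J^{-1/2})$ for some $\beta$ and some $z$ in the support of its law.*

*Proof.* Given $z$, the score is $T(V^{-1}\dot VV^{-1})/2$. The marginal law of $y$ is a finite mixture, whose score is the conditional expectation of this quantity given $y$. Since $\|V^{-1}\dot VV^{-1}-\dot V\|_F\le\theta_1\|\dot V\|_F$, (5) shows that the Fisher information of the mixture is at most $CJ$.

Integrating along the path and using the Cauchy–Schwarz inequality, the total variation distance between the mixtures at $0$ and $\beta$ is at most $C\beta\sqrt J$. It is at most $1/2$ for $\beta=c\min(1,J^{-1/2})$. By the triangle inequality, the two risks averaged over $z$ then sum to at least $\alpha\beta/2$. ∎

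**Proof of Proposition 1.** For $i=1,2$, let $\hat G_i$ be the sum of $y_ty_{t-1}'$ over the $m_i$ times with $z_t=2$ and $z_{t-1}=i$. Its mean is $G_i=m_iA_2\Gamma_1A_i'$, which has rank at most $k$. By (P1), $\mathrm E\|\hat G_i-G_i\|\le C\sqrt{m_i}$. If a unit vector $b$ is orthogonal to the $k$ leading left singular vectors of $\hat G_i$, then
$$
c\,m_i\sqrt{\theta_i\theta_2}\,\|Q_2'b\|\le\|G_i'b\|\le2\|\hat G_i-G_i\|.
$$
The span of these singular vectors therefore has risk at most $C(m_i\theta_i\theta_2)^{-1/2}$. We have $m_2\ge n/K$, and $m_1\ge s_z/3$ when $s_z\ge2$. The better of the two estimators gives the upper bound. When $s_z\le1$, the term $s_z\theta_1\theta_2\le1$ does not affect the stated order.

For the lower bound, keep $z$ fixed and use the path
$$
A_1(\beta)=A_1^0,\qquad A_2(\beta)=\tfrac1{10}\sqrt{\theta_2}\,(\beta I_k,I_k)', \tag{6}
$$
with a fixed factor law. It moves $\mathcal M(A_2)$ by $\beta(1+\beta^2)^{-1/2}$. Within the band $|t-u|\le2$, the blocks of $\dot V$ are $O(\theta_2)$ if $z_t=z_u$, and $O(\sqrt{\theta_1\theta_2})$ otherwise. Hence
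$$
\|\dot V\|_F^2\le C(n\theta_2^2+s_z\theta_1\theta_2), \tag{7}
$$
and the result follows from (5) and Lemma 6. ∎

**Proof of Theorem 1.** Let $\mathcal A$ be the event $\mu_2+(\mu_1-\mu_2)/10\le\bar q\le\mu_1$. Each regime occupies at least $n/6$ times, so (P1) and Markov's inequality give
$$
P(\mathcal A^c)\le C(n\theta_1^2)^{-1/2}\le C\,\mathcal I^{-1/2}.
$$
On $\mathcal A$ we have $\mu_1\in[\bar q,10\bar q]$, because $\mu_2\ge0$. We also have $\hat\mu-\mu_2\ge(\mu_1-\mu_2)/10$, and so $\theta_1+|\hat\mu-\mu_1|\le C(\hat\mu-\mu_2)$.

Let $b$ be a unit vector orthogonal to $\mathcal M(\hat Q)$. Since $F(\mu_1)$ has rank at most $k$, Lemma 2 gives, on $\mathcal A$,
$$
\|\hat F(\hat\mu)'b\|\le\sigma_{k+1}\{\hat F(\hat\mu)\}\le\sigma_{k+1}\{\hat F(\mu_1)\}\le\eta.
$$
A second application of Lemma 2 gives
$$
\|F(\hat\mu)'b\|\le\eta\,(2+|\hat\mu-\mu_1|/\theta_1)\le C\eta\,(\hat\mu-\mu_2)/\theta_1.
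$$
By (3), $F(\hat\mu)'b=U_1v_1+U_2v_2$ with $v_i=(\hat\mu-\mu_i)A_i'b$. We apply Lemma 3 and cancel $\hat\mu-\mu_2$. As the distance is at most $\sup_b\|Q_2'b\|$, we obtain on $\mathcal A$
$$
\mathcal D\{\mathcal M(\hat Q),\mathcal M(A_2)\}\le\frac{C\eta}{\theta_1\big(\theta_2nL^{-1/2}+\sqrt{\theta_1\theta_2}\,S\big)}. \tag{8}
$$

Keep only the first term of the denominator. Since $sL\le n/w$ and $w\theta_1^2\ge c\min(1,\Delta\theta_1^2)$, the expected loss on $\mathcal A$ is at most $C\{n\theta_2^2\min(1,\Delta\theta_1^2)\}^{-1/2}$.

Now keep only the second term. By Lemma 1, and because the loss is at most one, the expected loss on $\mathcal A$ is also at most
$$
C(s\theta_1^3\theta_2)^{-1/2}+e^{-s/160}\le C(s\theta_1^3\theta_2)^{-1/2}.
$$
The smaller of the two bounds is at most $C\,\mathcal I^{-1/2}$. ∎

**Proof of Theorem 2.** Every path below satisfies (7) with $s_z\le2s$, so $\theta_1^2\,\mathrm E\|\dot V\|_F^2\le C\,\mathcal I$. To apply Lemma 6 it remains to bound
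$$
\Lambda=\mathrm E[\mathrm E\{T(\dot V)\mid y\}^2].
$$

*Long spells: $\Delta\theta_1^2\ge1$ and any $k$.* Let $\ell=\lceil\theta_1^{-2}\rceil\le\Delta$. Place the change points at $r_i=2i\Delta+W_i$, where the $W_i$ are independent and uniform on $\{1,\dots,\ell\}$, with regime 1 on $(r_0,r_1]$. Condition 6 holds surely.

Use the path (6), and write $\dot V=D^*+\sum_iD_i$. Here $D^*$ contains the blocks with $z_t=z_u$, and $D_i$ contains those that straddle $r_i$. By (5), $\mathrm ET(D^*)^2\le Cn\theta_2^2$.

There are $O(s)$ nonzero matrices $D_i$. Each has boundedly many nonzero entries, all $O(\sqrt{\theta_1\theta_2})$, and a given entry is nonzero with probability at most $2/\ell$. So Lemma 5 applies with $v=C\sqrt{\theta_1\theta_2}/\ell$, and $\|\mathrm ED_i\|_F^2\le C\ell v^2$. Therefore
$$
\Lambda\le Cn\theta_2^2+Cs\,(\ell^{-1}+\theta_1^2)\,\theta_1\theta_2\le C\,\mathcal I.
$$
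This proves (i) and (iii) for long spells.

*Short spells: the law of $z$.* Let $\Delta\theta_1^2<1$ and $\ell=\Delta$. We construct a finitely dependent regime sequence that respects the spell lengths and has time-invariant moments at short lags. Let $g(u)=\min\{1,(2-|u|)_+\}$, let the $W_i$ be independent and uniform on $[-1,1]$, and put
$$
\phi(t)=\frac t{2\Delta}+\sum_{i\in\mathbb Z}g\Big(\frac t{8\Delta}-i\Big)W_i.
$$
Set $z_t=1$ if $\lfloor\phi(t)\rfloor$ is odd, and $z_t=2$ otherwise. Almost everywhere, at most two terms of the sum have nonzero slope, so $1/(4\Delta)\le\phi'\le3/(4\Delta)$. Thus Condition 6 holds surely. Each $W_i$ affects an interval of length $32\Delta$.

Given $t$ and $h\in\{0,1,2\}$, some $W_i$ has coefficient one in both $\phi(t)$ and $\phi(t+h)$. Conditionally on the other variables, $\phi(t)$ is uniform modulo 2, and the increment $\phi(t+h)-\phi(t)\in[0,1]$ is fixed. The increment is then the conditional probability that $z_t\ne z_{t+h}$, and its mean is $h/(2\Delta)$. With $\zeta_t=3-2z_t\in\{1,-1\}$, we obtain
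$$
\mathrm E\zeta_t=0,\qquad\mathrm E\zeta_t\zeta_{t+h}=\lambda_h:=1-h/\Delta.
$$
Write $A_{z_t}=\bar A+\zeta_t\tilde A$, where $\bar A=(A_1+A_2)/2$ and $\tilde A=(A_1-A_2)/2$. Every lag-$h$ block of $\mathrm ER$ equals
$$
\bar A\Gamma_h\bar A'+\lambda_h\tilde A\Gamma_h\tilde A'. \tag{9}
$$

Let $v=\theta_2+\sqrt{\theta_1\theta_2}/\Delta$. Suppose that a path satisfies
$$
\|\dot V_{tu}\|\le Cv\ \text{ if }z_t=z_u,\qquad\|\dot V_{tu}\|\le C\sqrt{\theta_1\theta_2}\ \text{ otherwise.} \tag{10}
$$
Then (7) holds. Let $D_j$ contain the blocks of $\dot V$ with $(j-1)\Delta<\min(t,u)\le j\Delta$. Only boundedly many of them straddle a change point, and a given block in the band does so with probability at most $1/\Delta$. Lemma 5 applies with $Cv$ in place of $v$, and gives
$$
\Lambda\le C\|\mathrm E\dot V\|_F^2+Cs\Delta^2\theta_1^2v^2\le C\|\mathrm E\dot V\|_F^2+C\,\mathcal I. \tag{11}
$$
We therefore look for paths that satisfy (10) and keep (9) constant, or nearly so.

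*Short spells: $k\ge2$.* Let $\gamma_0=1$ and $\gamma_1=\gamma_2=1/10$, and take
$$
\Gamma_h=\gamma_h\operatorname{diag}(1,\lambda_h,1,\dots,1),\qquad h=0,1,2.
$$
Denote the columns of $A_1,A_2,\bar A,\tilde A$ by $a_j,b_j,\bar a_j,\tilde a_j$, with a superscript 0 at $\beta=0$. The columns $\tilde a_1$ and $\bar a_2$ enter (9) only through $\gamma_h\lambda_h(\tilde a_1\tilde a_1'+\bar a_2\bar a_2')$. With $\psi=\beta\sqrt{\theta_2/\theta_1}$, we rotate them,
$$
\tilde a_1=\tilde a_1^0\cos\psi+\bar a_2^0\sin\psi,\qquad\bar a_2=\bar a_2^0\cos\psi-\tilde a_1^0\sin\psi,
$$
and keep the other columns of $\bar A$ and $\tilde A$ fixed. Then $\mathrm E\dot V=0$, and
$$
\partial_\psi a_1=-\partial_\psi b_1=(a_2+b_2)/2,\qquad\partial_\psi a_2=\partial_\psi b_2=-(a_1-b_1)/2.
$$
Hence $\|\dot A_i\|\le C\sqrt{\theta_2}$, which gives (10) unless $z_t=z_u=1$. In that case, writing $\operatorname{sym}(X)=(X+X')/2$,
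$$
\partial_\psi(a_1a_1'+\lambda_ha_2a_2')=\operatorname{sym}\{(1-\lambda_h)a_1a_2'+b_2a_1'+\lambda_hb_1a_2'\}.
$$
The norm of this matrix is at most $C(\theta_1/\Delta+\sqrt{\theta_1\theta_2})$. Multiplying by $d\psi/d\beta$ gives $Cv$. So (10) holds, and (11) yields $\Lambda\le C\,\mathcal I$.

The component of $b_1$ along $a_2^0$, which is orthogonal to $\mathcal M(A_2^0)$, has length $\sqrt{\theta_1}\sin\psi/20$. Since $\|b_1\|\asymp\sqrt{\theta_2}$, the space $\mathcal M(A_2)$ moves by at least $c\beta$. Similarly, the component of $a_1$ along $b_2^0$ has length $\sqrt{\theta_2}\sin\psi/20$, so $\mathcal M(A_1)$ moves by at least $c\beta\theta_2/\theta_1$. Lemma 6 proves the lower bounds in (i) and (ii), and Theorem 1 supplies the upper bound in (i).

*Short spells: $k=1$.* Write $a=A_1$ and $b=A_2$. With the same $\psi$ and $\gamma_h$, take
$$
a=a^0\cos\psi+b^0\sin\psi,\qquad b=b^0\cos\psi-a^0\sin\psi,\qquad\Gamma_h=\gamma_h\exp\Big(\frac{2h\psi}{2\Delta-h}\Big).
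$$
The space $\mathcal M(b)$ moves by at least $c\beta$. Since $\partial_\psi a=b$, $\partial_\psi b=-a$ and $\partial_\psi\Gamma_h=O(1/\Delta)$, condition (10) holds. The derivative of (9) in $\psi$ is
$$
\frac{2h\Gamma_h}{2\Delta-h}\Big\{\frac{aa'+bb'}2-\frac h{4\Delta}(a-b)(a-b)'\Big\}-\frac{h\Gamma_h}{2\Delta}(aa'-bb').
$$
The coefficient of $aa'$ vanishes, and the remaining terms are $O(\sqrt{\theta_1\theta_2}/\Delta)$. Multiplying by $d\psi/d\beta$ shows that $\|\mathrm E\dot V\|_F^2\le Cn\theta_2^2\Delta^{-2}$. Now (11) and Lemma 6 prove (iii). ∎

**Proof of Proposition 2.** The Gaussian submodel belongs to the new class, so the lower bounds are unchanged. For the upper bound, property (P1) follows by summing Davydov's (1968) inequality over the entries. In the form needed here it states that $|\operatorname{Cov}(X,Y)|\le C\alpha^{1/2}\|X\|_4\|Y\|_4$, where $\alpha$ is the strong mixing coefficient between $X$ and $Y$.

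In place of (P2) we use the coupling lemma of Berbee (1979). If each term of a sequence has absolute regularity coefficient at most $b$ with its predecessors, then there are independent variables with the same marginal laws, each of which differs from the original with probability at most $b$. Apply this separately to the odd and the even cells. All copies agree with the originals outside an event of probability at most $nKe^{-(w-1)/K}\le1/n$.

Lemmas 1–3 use only the marginal laws of the cells and (P2), so they hold for the copies. Inequality (8) then holds on the intersection of $\mathcal A$ with the coupling event. The additional risk is at most $1/n\le C\,\mathcal I^{-1/2}$. ∎

**Proof of Corollary 1.** We have $\mathcal I\ge n\theta_1^2\theta_2^2\ge1$, and substitution in (1) gives $\mathcal I\asymp np^{-2e(\tau)}$. Theorem 2(i) gives the rate. The ranges in (i) and (ii) follow by comparing $e(\tau)$ with $\delta_2$.

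The first expression in $e(\tau)$ is increasing and the second is nonincreasing. When $\delta_2<5\delta_1$ they cross at $\tau=(\delta_2-\delta_1)/2<2\delta_1$, which is therefore the worst spacing. Finally, $\tau<2\delta_1$ implies $\Delta\theta_1^2<1$ for large $p$, so (iii) follows from Theorem 2(ii). ∎
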